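# A Sharp Threshold on the Number of Groups for Global Convergence of ADMM with Analytic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex loss with a concave group penalty, Ke, Shin, Lou and Ahn proved that the alternating direction method of multipliers (ADMM) has a subsequence converging to a stationary point. They left convergence of the whole sequence open, expecting it to need further conditions on the loss. We determine for how many groups analyticity of the loss is such a condition. Suppose that the penalty is piecewise $C^\infty$, and that either it is strictly increasing or the loss has a positive definite Hessian. With at most two groups, of any sizes, every bounded run converges when the ADMM parameter exceeds their bound. For every partition into three or more groups, we construct a Poisson regression problem with a $C^\infty$ penalty on which the iterates are bounded but do not converge, for all large ADMM parameters and an open set of initial points. The same happens for a strongly convex analytic loss with Lipschitz gradient. With five or more groups, the set of selected groups can change infinitely often.

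**Keywords:** ADMM, Group variable selection, Global convergence, Poisson regression, Counterexample

## 1 Introduction

Group selection methods fit a model while setting whole blocks of coefficients to zero. Concave penalties on the group norms, such as SCAD and MCP, reduce the bias of the group LASSO but make the problem nonconvex [8]. Ke et al. [9] treat a large class of such penalties at once. They combine it with convex losses, including those of generalized linear models (GLMs), and prove subsequence convergence of ADMM. Global convergence, meaning convergence of the whole sequence, is deferred there as a question about the loss. The recent extension to weakly convex regularizers [12] is also subsequential.

The standard route to global convergence is the Kurdyka–Łojasiewicz (KL) inequality [2, 10, 16]. It holds if the loss is analytic and the penalty is semialgebraic [5], but it can fail for penalties in the class of [9]. Without it, gradient trajectories of a smooth function can spiral forever [1, 14], and so can discrete iterates [4]. Other counterexamples to iterate convergence appear in [6, 15]. These examples do not settle the present question, in which the loss is analytic and only one concave function of one variable is free. In the positive direction, Hale and Raugel [7] proved convergence for gradient-like systems with at most one neutral direction. With two groups there can already be two such directions.

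We show that the answer depends on the number of groups and not on their sizes. Our contributions are the following.

(1) Assume that the penalty is strictly increasing or the loss has a positive definite Hessian. A bounded descent sequence converges if some cluster point has at most one active group. It also converges with two active groups if the loss is analytic and the penalty is piecewise $C^\infty$ (Theorem 5). No KL inequality is assumed.

(2) For every partition into at least three groups, there is a $C^\infty$ penalty for which ADMM fails to converge, for all large parameters and an open set of initial points. The loss can be a Poisson regression loss, or an analytic loss meeting the hypotheses of the convergence theorem in [9] (Theorem 9).

(3) With at least five groups, the example can be arranged so that two groups replace each other in the fitted model infinitely often.

Section 2 fixes the setting. Section 3 proves the convergence theorem, Section 4 constructs the examples, and Section 5 lists what remains open.

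## 2 The Framework

Let $\mathcal G_1,\dots,\mathcal G_m$ partition $\{1,\dots,d\}$, and let $\mathbf x_k$ be the subvector of $\mathbf x\in\mathbb R^d$ indexed by $\mathcal G_k$. All norms are Euclidean. The model of [9] is

$$\min_{\mathbf x}\ F(\mathbf x)\triangleq L(\mathbf x)+\sum_{k=1}^m p_k(\|\mathbf x_k\|),\qquad p_k\triangleq\lambda_k p,\quad \lambda_k\triangleq\lambda\sqrt{|\mathcal G_k|}. \tag{1}$$

We always assume (H1) below, and invoke the other assumptions by name.

- **(H1)** $L$ is convex, $C^2$ and bounded below. The function $p:[0,\infty)\to\mathbb R$ is concave, nondecreasing and $C^1$, with $p(0)=0<p'(0)$, and $p'$ is Lipschitz with constant $\mathrm{Lip}_p$.
- **(H2)** Either $\nabla^2L\succ0$ everywhere, or $p'>0$ everywhere.
- **(H3)** $L$ is real analytic.
- **(H4)** $[0,\infty)$ is a finite union of closed intervals, on each of which $p$ is the restriction of a $C^\infty$ function.

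A GLM with rows $A_i$ and responses $b_i$ has the loss $\frac1M\sum_{i=1}^M\{\psi(A_i\mathbf x)-b_iA_i\mathbf x\}$. Linear, logistic and Poisson regression satisfy (H3), and they satisfy (H2) when the design has full column rank. In Poisson regression, $\psi=\exp$ and the $b_i$ are nonnegative integers.

Put $\mu\triangleq\mathrm{Lip}_p\max_k\lambda_k$. The penalty term in (1) plus $\frac\mu2\|\mathbf x\|^2$ is convex [9, Lemma 1]. The subdifferential $\partial F(\mathbf x)$ consists of the vectors with blocks

$$\nabla_kL(\mathbf x)+w_k\boldsymbol\theta_k,\qquad w_k=p_k'(\|\mathbf x_k\|),$$

where $\boldsymbol\theta_k=\mathbf x_k/\|\mathbf x_k\|$ if $\mathbf x_k\ne\mathbf 0$, and $\|\boldsymbol\theta_k\|\le1$ otherwise. Let $\omega(\mathbf x)\triangleq\operatorname{dist}(\mathbf 0,\partial F(\mathbf x))$, so that stationarity means $\omega(\mathbf x)=0$.

**Definition 1.** *Group $k$ is active at a stationary point $\bar{\mathbf x}$ if $\|\nabla_kL(\bar{\mathbf x})\|=p_k'(\|\bar{\mathbf x}_k\|)$.*

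Every nonzero group is active. If $k$ is inactive at $\bar{\mathbf x}$, then $\mathbf x_k=\mathbf 0$ for all $\mathbf x$ near $\bar{\mathbf x}$ with small $\omega(\mathbf x)$, and $k$ is inactive at nearby stationary points.

With $\mathcal L(\mathbf x,\mathbf z;\mathbf v)\triangleq L(\mathbf z)+\sum_kp_k(\|\mathbf x_k\|)+\rho\langle\mathbf v,\mathbf x-\mathbf z\rangle+\frac\rho2\|\mathbf x-\mathbf z\|^2$, the ADMM iteration is

$$\begin{cases}\mathbf x^{\tau+1}=\operatorname{argmin}_{\mathbf x}\mathcal L(\mathbf x,\mathbf z^\tau;\mathbf v^\tau)\\ \mathbf z^{\tau+1}=\operatorname{argmin}_{\mathbf z}\mathcal L(\mathbf x^{\tau+1},\mathbf z;\mathbf v^\tau)\\ \mathbf v^{\tau+1}=\mathbf v^\tau+\mathbf x^{\tau+1}-\mathbf z^{\tau+1}.\end{cases} \tag{2}$$

The parameter condition of [9, Theorem 11] is

$$\rho>\max\Big\{\mu,\ \tfrac12\Big(\sqrt{\sigma^2+8\,\mathrm{Lip}_L^2}-\sigma\Big)\Big\}. \tag{3}$$

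Here $\sigma\in[0,\mathrm{Lip}_L]$ is a convexity modulus of $L$. We only require $\mathrm{Lip}_L$ to be a Lipschitz constant of $\nabla L$ on a convex set containing all $\mathbf x^\tau$ and $\mathbf z^\tau$, so that Poisson regression is covered.

We use the following variant of the descent conditions of [2].

**Definition 2.** *A sequence $\{\mathbf x^\tau\}$ is a descent sequence for $F$, with constants $K,\rho>0$, if there are numbers $V_\tau$ and $\delta_\tau\ge0$ such that*

$$\begin{aligned}&F(\mathbf x^\tau)\le V_\tau\le F(\mathbf x^\tau)+K\rho^2\delta_\tau^2,&&V_{\tau+1}\le V_\tau-\rho\delta_\tau^2/K,\\ &\omega(\mathbf x^\tau)\le K\rho\delta_\tau,&&\|\mathbf x^{\tau+1}-\mathbf x^\tau\|\le K\delta_{\tau+1}.\end{aligned}$$

The $\mathbf z$-update gives $\rho\mathbf v^\tau=\nabla L(\mathbf z^\tau)$ for $\tau\ge1$. We call a run *consistent* if this also holds for $\tau=0$. Every run becomes consistent when its first iteration is discarded. Since (2) never uses $\mathbf x^0$, we set $\mathbf x^0=\mathbf z^0$.

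**Lemma 1.** *Under (3), the iterates $\{\mathbf x^\tau\}_{\tau\ge1}$ of a consistent run form a descent sequence with $V_1\le F(\mathbf z^0)$, and both $\|\mathbf x^\tau-\mathbf x^{\tau-1}\|$ and $\|\mathbf x^\tau-\mathbf z^\tau\|$ are at most $\delta_\tau$. If $\rho\ge\max\{1,2\mu,2\,\mathrm{Lip}_L\}$, one can take $K=4$.*

*Proof.* We follow [9, Lemmas 7–10]. Put $\delta_\tau^2=\|\mathbf x^\tau-\mathbf x^{\tau-1}\|^2+\|\mathbf z^\tau-\mathbf z^{\tau-1}\|^2$ and $\mathcal L_\tau=\mathcal L(\mathbf x^\tau,\mathbf z^\tau;\mathbf v^\tau)$. Condition (3) implies $\rho>\mathrm{Lip}_L$, so $\|\mathbf x^\tau-\mathbf z^\tau\|=\|\mathbf v^\tau-\mathbf v^{\tau-1}\|\le\delta_\tau$ and $0\le\mathcal L_\tau-F(\mathbf x^\tau)\le\rho\delta_\tau^2/2$.

The subproblems are strongly convex with moduli $\rho-\mu$ and $\rho+\sigma$, and the multiplier step adds $\rho\|\mathbf v^\tau-\mathbf v^{\tau-1}\|^2$ to $\mathcal L$. Hence

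$$\mathcal L_\tau\le\mathcal L_{\tau-1}-c_\rho\delta_\tau^2,\qquad c_\rho=\min\Big\{\frac{\rho-\mu}2,\ \frac{\rho+\sigma}2-\frac{\mathrm{Lip}_L^2}\rho\Big\}>0.$$

Take $V_\tau=\mathcal L_\tau+c_\rho\delta_\tau^2$. By the $\mathbf x$-update, $\partial F(\mathbf x^\tau)$ contains $\nabla L(\mathbf x^\tau)-\nabla L(\mathbf z^\tau)-\rho(\mathbf z^\tau-\mathbf z^{\tau-1})$, whose norm is at most $2\rho\delta_\tau$. For the last assertion, replace $c_\rho$ by its lower bound $\rho/4$. □

## 3 Convergence analysis

Fix a bounded descent sequence. Then $V_\tau$ decreases to a limit $V^*$, and $\delta_\tau\to0$. The set $\Omega$ of cluster points is therefore a continuum, that is, a nonempty compact connected set. It consists of stationary points with value $V^*$. Below, $C$ and $c$ denote positive constants that may change from line to line.

### 3.1 Summable sets

Call $U\subset\mathbb R^d$ *summable* if $\sum_{\tau:\,\mathbf x^\tau\in U}\delta_\tau<\infty$. Finite unions of summable sets are summable, and so is $\{\omega\ge\epsilon\}$ for each $\epsilon>0$.

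If a cluster point $\bar{\mathbf x}$ has a summable neighborhood, the sequence converges. Indeed, suppose the ball of radius $2\epsilon$ about $\bar{\mathbf x}$ is summable. Pick an iterate within $\epsilon/2$ of $\bar{\mathbf x}$, so late that all further steps are shorter than $\epsilon$ and the tail of the sum is below $\epsilon/(2K)$. By induction all later iterates lie within $\epsilon$ of $\bar{\mathbf x}$, so the sequence has finite length.

Part (a) of the next lemma is the classical Łojasiewicz argument. Part (b) adapts to approximately critical points the idea, found in Bates and Norton [3], of summing square roots of the gaps between critical values.

**Lemma 2.** *A set $U$ is summable in each of the following cases.*

*(a) There is $\vartheta\in[1/2,1)$ with $|F(\mathbf x)-V^*|^\vartheta\le C\omega(\mathbf x)$ on $U$.*

*(b) There is a bounded function $s:U\to\mathbb R$ such that, for all $\mathbf x,\mathbf x'\in U$,*

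$$|F(\mathbf x)-F(\mathbf x')|^{1/2}\le C\big(|s(\mathbf x)-s(\mathbf x')|+\omega(\mathbf x)+\omega(\mathbf x')\big).$$

*Proof.* (a) Put $E_\tau=V_\tau-V^*$. If $\mathbf x^\tau\in U$, then $E_\tau^\vartheta\le C\delta_\tau$, and concavity gives $E_\tau^{1-\vartheta}-E_{\tau+1}^{1-\vartheta}\ge c\delta_\tau$. These differences have a finite sum.

(b) We may assume that infinitely many iterates lie in $U$, and relabel them $1,2,\dots$. With $s_i=s(\mathbf x^i)$,

$$V_i-V_{i+1}\ge c\delta_i^2,\qquad |V_i-V_l|^{1/2}\le C(|s_i-s_l|+\delta_i+\delta_l).$$

Divide the indices into consecutive blocks of length $N$. Let $S_j$ be the sum of the $\delta_i$ in block $j$, and choose $i_j$ in that block with $\delta_{i_j}\le S_j/N$. By the Cauchy–Schwarz inequality,

$$(V_{i_{j-1}}-V_{i_{j+1}})^{1/2}\ge\sqrt{c/N}\,S_j.$$

Fix $J$ and a parity. Form the complete graph on the $i_j$ with $j\le J$ of that parity, with edge weights $|V_i-V_l|^{1/2}$. Since $V$ is monotone, every edge is at least as heavy as each edge between consecutive vertices that it spans. Thus the path in increasing order of $j$ is a minimum spanning tree. In particular, it weighs no more than the path in increasing order of $s$. Adding the two parities gives

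$$\sqrt{c/N}\sum_{j=2}^{J-1}S_j\le2C\operatorname{diam}s(U)+\frac{2C}N\sum_{j=1}^JS_j.$$

Choose $N$ with $2C/N\le\frac12\sqrt{c/N}$. Since $S_1$ and $S_J$ are bounded, letting $J\to\infty$ yields $\sum_jS_j<\infty$. □

### 3.2 Reduction to the group norms

Let $\mathbf r(\mathbf x)$ be the vector of group norms. It determines a nearly stationary point up to a small error.

**Lemma 3.** *Let (H2) hold. On each bounded set,*

$$\|\mathbf x-\mathbf x'\|\le C\big(\|\mathbf r(\mathbf x)-\mathbf r(\mathbf x')\|+\omega(\mathbf x)+\omega(\mathbf x')\big). \tag{4}$$

*Consequently, the points with at most one nonzero group form a summable set.*

*Proof.* Take subgradients of least norm at $\mathbf x$ and $\mathbf x'$, and put $D_k=\|\mathbf x_k-\mathbf x_k'\|^2-(r_k-r_k')^2\ge0$. If $r_kr_k'>0$, expansion gives

$$\langle w_k\boldsymbol\theta_k-w_k'\boldsymbol\theta_k',\mathbf x_k-\mathbf x_k'\rangle=(w_k-w_k')(r_k-r_k')+\frac12\Big(\frac{w_k}{r_k}+\frac{w_k'}{r_k'}\Big)D_k.$$

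If $r_kr_k'=0$, then $D_k=0$ and the left side is at least $(w_k-w_k')(r_k-r_k')$. Let $c_0\ge0$ be the infimum of the ratios $p_k'(r)/r$ over the bounded range in question. Then

$$(\omega(\mathbf x)+\omega(\mathbf x'))\|\mathbf x-\mathbf x'\|\ge\langle\nabla L(\mathbf x)-\nabla L(\mathbf x'),\mathbf x-\mathbf x'\rangle+c_0\|\mathbf x-\mathbf x'\|^2-(\mu+c_0)\|\mathbf r-\mathbf r'\|^2.$$

By (H2), the first two terms on the right add up to at least $c\|\mathbf x-\mathbf x'\|^2$. This proves (4).

Convexity of $F+\frac\mu2\|\cdot\|^2$ implies

$$|F(\mathbf x)-F(\mathbf x')|^{1/2}\le C\big(\|\mathbf x-\mathbf x'\|+\omega(\mathbf x)+\omega(\mathbf x')\big). \tag{5}$$

So Lemma 2(b), with $s=\|\mathbf x_k\|$, applies to any bounded set of points supported on group $k$. □

**Lemma 4.** *Let (H2) and (H3) hold, and let $\bar{\mathbf x}$ be a stationary point whose active groups are $1$ and $2$. Write $\mathbf r=(r_1,r_2)$. There is an analytic function $\Phi$ on a square around $\mathbf r(\bar{\mathbf x})$ such that $R(\mathbf r)\triangleq\Phi(\mathbf r)+p_1(r_1)+p_2(r_2)$ satisfies*

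$$|F(\mathbf x)-R(\mathbf r(\mathbf x))|\le C\omega(\mathbf x)^2,\qquad\|\nabla R(\mathbf r(\mathbf x))\|\le C\omega(\mathbf x). \tag{6}$$

*These bounds hold for all $\mathbf x$ near $\bar{\mathbf x}$ with small $\omega(\mathbf x)$, provided that both groups are nonzero, or that $\mathbf x$ is stationary with both groups active.*

*Proof.* The other groups vanish at all these points, so we omit them. Consider the system

$$\nabla_kL(r_1\boldsymbol\theta_1,r_2\boldsymbol\theta_2)+w_k\boldsymbol\theta_k=\mathbf g_k,\qquad k=1,2, \tag{7}$$

in unknown unit vectors $\boldsymbol\theta_k$ and scalars $w_k$. The point $\bar{\mathbf x}$ gives a solution with $\mathbf g=\mathbf 0$, $r_k,w_k\ge0$ and $r_k+w_k>0$.

Let $(\dot{\boldsymbol\theta},\dot w)$, with $\dot{\boldsymbol\theta}_k\perp\boldsymbol\theta_k$, lie in the kernel of the linearization, and put $\dot{\mathbf x}_k=r_k\dot{\boldsymbol\theta}_k$. Pairing the linearized equations with $\dot{\mathbf x}$ gives

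$$\dot{\mathbf x}^T\nabla^2L\,\dot{\mathbf x}+\sum_kr_kw_k\|\dot{\boldsymbol\theta}_k\|^2=0.$$

Hence $\dot{\mathbf x}=\mathbf 0$ by (H2). The equations then read $w_k\dot{\boldsymbol\theta}_k+\dot w_k\boldsymbol\theta_k=\mathbf 0$, so the kernel is trivial.

The implicit function theorem provides an analytic solution $(\hat{\boldsymbol\theta}(\mathbf r),\hat w(\mathbf r))$ for $\mathbf g=\mathbf 0$, with negative $r_k$ allowed. Every nearby solution of (7) lies within $C\|\mathbf g\|$ of it. Define $\Phi(\mathbf r)=L(r_1\hat{\boldsymbol\theta}_1,r_2\hat{\boldsymbol\theta}_2)$. Since the $\hat{\boldsymbol\theta}_k$ are unit vectors, $\partial_k\Phi=-\hat w_k$.

Each $\mathbf x$ in the statement gives a solution of (7) with $w_k=p_k'(r_k)$ and $\|\mathbf g\|\le\omega(\mathbf x)$. It is a nearby solution even if $\bar{\mathbf x}_k=\mathbf 0$, because then $\boldsymbol\theta_k=(\mathbf g_k-\nabla_kL)/w_k$. The second bound follows from $\partial_kR=w_k-\hat w_k$. The first holds because $\hat{\boldsymbol\theta}(\mathbf r)$ is a critical point of $L(r_1\boldsymbol\theta_1,r_2\boldsymbol\theta_2)$ on the product of the spheres. □

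### 3.3 At most two active groups

We use three classical facts.

- Each point of a continuum with more than one point lies in arbitrarily small subcontinua with more than one point [13].
- The zero set of a nonzero analytic function of two variables is, in a punctured neighborhood of any point, empty or a one-dimensional analytic submanifold [11].
- A function $f$ analytic at $\bar{\mathbf r}$ satisfies $|f-f(\bar{\mathbf r})|^\vartheta\le C\|\nabla f\|$ near $\bar{\mathbf r}$, for some $\vartheta\in[1/2,1)$ [11].

**Theorem 5.** *(convergence) Let (H1) and (H2) hold. A bounded descent sequence converges if it has a cluster point $\bar{\mathbf x}$ such that either*

*(i) at most one group is active at $\bar{\mathbf x}$; or*

*(ii) two groups are active at $\bar{\mathbf x}$, and (H3) and (H4) hold.*

*Proof.* In case (i), Lemma 3 shows that $\bar{\mathbf x}$ has a summable neighborhood.

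In case (ii), let groups $1$ and $2$ be active, and suppose that the sequence does not converge. By (i), both groups are active at every cluster point near $\bar{\mathbf x}$. Take a small subcontinuum of $\Omega$ that contains $\bar{\mathbf x}$ and another point, and let $\Gamma$ be its image under $\mathbf r$. By (4), $\Gamma$ has more than one point. By (6), $R=V^*$ and $\nabla R=\mathbf 0$ on $\Gamma$.

We will find a point of $\Gamma$ with a neighborhood in $[0,\infty)^2$ made of at most two pieces, on each of which $R$ satisfies condition (a) or (b) of Lemma 2, with $\|\nabla R\|$ in place of $\omega$. These conditions pass to $F$ by (6) wherever both groups are nonzero, and Lemma 3 covers the remaining points. Some cluster point then has a summable neighborhood, which is a contradiction. Note that $\nabla R$ is Lipschitz, so $R$ satisfies the analogue of (5).

*Case 1: $\partial_1\partial_2\Phi\ne0$ at some point of $\Gamma$.* Since $\partial_1R=\partial_1\Phi+p_1'(r_1)$, near that point

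$$|r_2-r_2'|\le C\big(|r_1-r_1'|+|\partial_1R(\mathbf r)|+|\partial_1R(\mathbf r')|\big).$$

Thus (b) holds with $s=r_1$.

*Case 2: $\partial_1\partial_2\Phi\equiv0$.* Then $R=R_1(r_1)+R_2(r_2)$. One projection of $\Gamma$, say the second, is an interval of positive length, and $R_2'=0$ on it. Near a point of $\Gamma$ that projects to its interior, $R$ depends only on $r_1$. Again (b) holds.

Otherwise, $\Gamma$ lies in the zero set of the nonzero analytic function $\partial_1\partial_2\Phi$. It therefore contains a regular analytic arc, and two cases remain.

*Case 3: neither coordinate is constant on the arc.* On a subarc, each of $r_1$ and $r_2$ is an analytic parameter. The identities $p_k'(r_k)=-\partial_k\Phi(\mathbf r)$ along it show that $p_1$ and $p_2$ are analytic on its projections. So $R$ is analytic near an interior point of the subarc, and (a) holds.

*Case 4: the arc is a segment, say $\{r_1^*\}\times J$ with $J$ an open interval.* For $y\in J$,

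$$G(t,y)\triangleq R(r_1^*+t,y)-V^*=\Phi(r_1^*+t,y)-\Phi(r_1^*,y)+p_1(r_1^*+t)-p_1(r_1^*).$$

By (H4), $G$ is $C^\infty$ for small $t\ge0$, and $G=\partial_tG=0$ at $t=0$.

Suppose that some $\partial_t^jG(0,\cdot)$ is not identically zero on $J$. Take the least such $j\ge2$, and shrink $J$ so that this derivative stays away from zero. Then $|G|\le C|t|^j$ and $|\partial_tG|\ge c|t|^{j-1}$, which gives (a).

If there is no such $j$, all $t$-derivatives of $\partial_yG$ vanish on the segment. But $\partial_yG$ does not involve $p_1$ and is analytic, so it is zero. Thus $G$ depends only on $t$, and (b) holds.

If $r_1^*>0$, repeat the argument for $t\le0$, shrinking $J$ once more. □

**Corollary 6.** *Let (H1)–(H4) and (3) hold. If $m\le2$, every bounded run of (2) converges, and the limit of $\mathbf x^\tau$ is stationary. If $m=1$, (H3) and (H4) are not needed.*

*Proof.* Lemma 1 and Theorem 5 give convergence of $\mathbf x^\tau$. Moreover, $\mathbf x^\tau-\mathbf z^\tau\to\mathbf 0$ and $\rho\mathbf v^\tau=\nabla L(\mathbf z^\tau)$. □

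This result does not follow from KL theory. Even with one feature and a quadratic loss, $F$ can agree on an interval with a translate of $e^{-1/t^2}\sin^2(1/t)$. Its critical values then accumulate, and no KL inequality holds.

## 4 Nonconvergence with three groups

### 4.1 A model function

The example has three variables, tied by a penalty on $u-ty$. Both $t$ and $u$ tend to zero, but they are stopped in turn by barriers. While one waits, the other advances until it reaches a drop that pulls the first over its barrier. This forces the ratio $y\approx u/t$ to oscillate.

Fix a nondecreasing $C^\infty$ function $\beta$ equal to $-8$ on $(-\infty,0.9]$ and to $8$ on $[1,\infty)$. For $n\ge1$, put $h_n=100^{-n}$ and $e_n=\exp(-h_n^{-2})$. Let $\kappa_n=1$ for odd $n$ and $\kappa_n=2$ for even $n$. For $T,U\in[1/4,20]$, define

$$\phi_1(h_nT)=e_n\big[8+T+(-1)^n\beta(T)\big],\qquad\phi_2(h_nU)=e_n\big[8+U-(-1)^n\beta(U/\kappa_n)\big]. \tag{8}$$

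On the gap $[h_n/5,h_n/4]$, the formulas for $n+1$ and $n$ are increasing affine functions, and the one for $n$ is larger. We pass from the former to the latter by a fixed smooth nondecreasing cutoff, rescaled by $h_n$. This keeps the derivative positive on the gap.

The $j$th derivatives are $O(e_nh_n^{-j})$ on $[h_n/5,20h_n]$. Hence $\phi_1$ and $\phi_2$ extend to even $C^\infty$ functions near $0$ that vanish to infinite order at $0$ and are positive elsewhere.

Let $\chi(y)=\exp(-1/\operatorname{dist}(y,[1,2]))$, with $\chi=0$ on $[1,2]$. Put $Z=\{(0,0)\}\times[1,2]$. For a positive smooth function $a$ defined near $Z$, set

$$\Psi(t,u,y)\triangleq a(t,u,y)\,W^2+\phi_1(t)+\phi_2(u)+\chi(y),\qquad W\triangleq u-ty. \tag{9}$$

We work on the box $\mathcal B=[-\epsilon,\epsilon]^2\times[1-\epsilon,2+\epsilon]$, with $\epsilon\le0.05$. There $\Psi\ge0$, with equality exactly on $Z$.

**Lemma 7.** *For all small $\epsilon$, the critical points of $\Psi$ in $\mathcal B$ are the points of $Z$, and on $\mathcal B$*

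$$|W|\le C\big(|\partial_u\Psi|+|\phi_2'(u)|\big). \tag{10}$$

*Proof.* The identity $\partial_u\Psi=W(2a+W\partial_ua)+\phi_2'(u)$ gives (10). At a critical point it follows that $W=O(u^2)$, and hence $W=O(t^2)$. If $t=0$, then $u=0$ and $\chi'(y)=0$, so the point lies in $Z$.

Otherwise we may assume $t>0$, since reversing the signs of $t$ and $u$ changes only $a$. Then $u/t=y+O(t)\in[0.9,2.1]$. Using $\partial_u\Psi=0$ in the other two equations gives

$$\phi_1'(t)+(y+O(t^2))\,\phi_2'(u)=0,\qquad\chi'(y)+(t+O(t^2))\,\phi_2'(u)=0. \tag{11}$$

If $\phi_2'(u)>0$, then $\phi_1'(t)<0$, so $t/h_n\in[0.9,1]$ for an odd $n$. Also $\chi'(y)<0$, so $y<1$.

If $\phi_2'(u)\le0$, then $u/h_n\in[1.8,2]$ for an even $n$. There $\phi_1'(t)>0$, so in fact $\phi_2'(u)<0$. Thus $\chi'(y)>0$ and $y>2$.

In both cases $y=\kappa_n+O(\epsilon)$, so $u/(\kappa_nh_n)=t/h_n+O(\epsilon)$. The two terms containing $\beta'$ in the first equation of (11) therefore cancel to within $O(\epsilon)e_n/h_n$. Its left side equals $(1+\kappa_n+O(\epsilon))e_n/h_n$, which is positive. This is a contradiction. □

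**Lemma 8.** *(oscillation) For every $K$ there is $n_0$ with the following property. Let $(t^\tau,u^\tau,y^\tau)$ be a descent sequence for $\Psi$ in $\mathcal B$, with constants $K$ and $\rho\ge1$. Suppose that for some $\tau_0$ and some $n\ge n_0$,*

$$t^{\tau_0}\ge4h_n,\qquad V_{\tau_0}\le30e_{n-1}. \tag{12}$$

*Then $\liminf y^\tau\le5/4$ and $\limsup y^\tau\ge7/4$.*

*Proof.* Constants here are independent of $n$ and $\rho$. By Lemma 7, $t^\tau\to0$.

Let $\varphi(V)=1/\log(1/V)$, with $\varphi(0)=0$. For small $V$, it is increasing and concave, with $\varphi'(V)=\varphi(V)^2/V$ and $\sqrt V\le\varphi(V)$. For $\tau\ge\tau_0$, (12) gives $\varphi(V_\tau)=O(h_n^2)$. Hence $W$, $\delta_\tau$ and the step lengths are $O(h_n^2)$. Write $T=t/h_n$ and $U=u/h_n$. Whenever $T\in[0.8,4]$, we have $U/T=y+O(h_n)\in[0.9,2.1]$.

We first show that $V_\tau$ falls below $30e_n$ while $T$ crosses $[3,4]$. At an iterate with $T\in[3,4]$, (8) gives $\phi_1+\phi_2\le28.4e_n$ and $\phi_2'=e_n/h_n$. By (10) and the formula for $\partial_y\Psi$,

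$$|W|+|\chi'(y)|\le C(\rho\delta_\tau+e_n/h_n).$$

Furthermore, $\chi=\operatorname{dist}(y,[1,2])^2|\chi'|$, and $\chi\le V_\tau$ implies $\operatorname{dist}(y,[1,2])\le\varphi(V_\tau)$. For large $n$ we obtain

$$V_\tau\le29e_n+C\rho^2\delta_\tau^2+C\varphi(V_\tau)^2\rho\delta_\tau.$$

If $V_\tau\ge30e_n$, then either $\rho\delta_\tau\ge c\sqrt{V_\tau}$ or $\rho\delta_\tau\ge cV_\tau/\varphi(V_\tau)^2$. Either alternative implies $\rho\delta_\tau\varphi'(V_\tau)\ge c$, so

$$\varphi(V_\tau)-\varphi(V_{\tau+1})\ge\varphi'(V_\tau)\rho\delta_\tau^2/K\ge c\delta_\tau. \tag{13}$$

Let $j$ be the first index after $\tau_0$ with $T\le3$, and let $i$ be the last index before $j$ with $T\ge4$. If $V_j\ge30e_n$, then (13) holds for $i<\tau<j$, and

$$h_n\le t^i-t^j\le K\sum_{\tau=i+1}^j\delta_\tau=O(h_n^2).$$

This is impossible for large $n$. Thus $V_j<30e_n$.

The steps are $O(h_n^2)$ and $t^\tau\to0$. So some later iterate has $T\in[0.8,0.9]$ if $n$ is odd, or $T\in[1,1.02]$ if $n$ is even.

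- For odd $n$, the inequality $U/T\ge5/4$ would give $\beta(T)=-8$ and $\beta(U)=8$.
- For even $n$, the inequality $U/T\le7/4$ would give $\beta(T)=8$ and $\beta(U/2)=-8$.

Either would make $\Psi\ge32e_n$, contrary to $V_j<30e_n$. At this iterate, therefore, $y\le5/4+O(h_n)$ for odd $n$, and $y\ge7/4-O(h_n)$ for even $n$. The same iterate satisfies (12) with $n+1$ in place of $n$, and induction completes the proof. □

### 4.2 Realization as a regression problem

The last three terms of (9) are univariate and can be placed in the penalty. The first is supplied by Poisson regression on a half fraction of the $2^3$ factorial design. With $s_k=\tanh(\alpha_k/2)$,

$$\frac14\sum_{\substack{\boldsymbol\varepsilon\in\{\pm1\}^3\\ \varepsilon_1\varepsilon_2\varepsilon_3=-1}}e^{\langle\boldsymbol\varepsilon,\boldsymbol\alpha\rangle}+\cosh\alpha_2-\cosh\alpha_1-\cosh\alpha_3=\frac{4(s_2-s_1s_3)^2}{\prod_k(1-s_k^2)}. \tag{14}$$

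To verify this, note that the first term equals $\prod_k\cosh\alpha_k-\prod_k\sinh\alpha_k$. Multiplying the left side by $\prod_k(1-s_k^2)$ gives

$$2(1+s_2^2)(1+s_1^2s_3^2)-2(1-s_2^2)(1-s_1^2s_3^2)-8s_1s_2s_3=4(s_2-s_1s_3)^2.$$

**Theorem 9.** *(nonconvergence) Fix any partition with $m\ge3$ groups and either of the following classes of losses:*

*(I) Poisson regression losses whose design has full column rank;*

*(II) strongly convex real analytic losses with globally Lipschitz gradient.*

*There are a loss in this class, a number $\lambda>0$, a $C^\infty$ penalty with $p'>0$ satisfying (H1), a nonempty open set $\mathcal O\subset\mathbb R^d$ and a number $\rho_0$ with the following property. For every $\rho\ge\rho_0$, every consistent run of (2) with $\mathbf z^0\in\mathcal O$ is bounded and satisfies (3), but $\{\mathbf x^\tau\}$ does not converge. All its cluster points are local minimizers. One can also arrange either of the following:*

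*(a) exactly three groups are active at each cluster point;*

*(b) provided $m\ge5$, the set $\{k:\mathbf x_k^\tau\ne\mathbf 0\}$ equals each of $\{1,2,3,4\}$ and $\{1,2,3,5\}$ infinitely often.*

*Proof.* We first prove version (a). Multiplying $L$, $\lambda$ and $\rho$ by a common positive number does not change the iterates. We may therefore take $\lambda=1$ and construct $L$ up to a positive factor and an additive constant.

*Step 1: the loss.* Let $\xi_k$ be the first coordinate of group $k$. Put $\boldsymbol\xi=(\xi_1,\xi_2,\xi_3)$, and collect all other coordinates of $\mathbf x$ in $\boldsymbol\zeta$. For $k\le3$, let $\alpha_k=\xi_k-k\log100$, and set

$$t=f(\alpha_1),\qquad u=4f(\alpha_2),\qquad y=4f(\alpha_3).$$

- In class (I), take $f(s)=\tanh(s/2)$, $\ell(s)=\cosh s-1$ and $a=\frac14\prod_k(1-f(\alpha_k)^2)^{-1}$.
- In class (II), take $f(s)=\sin s$, $\ell(s)=s^2/2$ and a small constant $a>0$.

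Using the branch of $f^{-1}$ through zero, we identify $\mathcal B$ with a product of three disjoint intervals $I_k\subset(2,\infty)$ in the variables $\xi_k$. For positive integers $q_k$ chosen in Step 2, define

$$L(\mathbf x)=a\,(u-ty)^2+\sum_{k=1}^3\big[\ell(\alpha_k)-q_k\xi_k\big]+\sum_j\ell(\zeta_j). \tag{15}$$

In class (II), this is a positive definite quadratic plus a small trigonometric polynomial, as required.

In class (I), (14) shows that, up to a constant,

$$L(\mathbf x)=\sum_i\big[\nu_i\exp(A_i\mathbf x)-\nu_i'A_i\mathbf x\big]$$

with rational $\nu_i>0$ and rational $\nu_i'$. The rows $A_i$ are the four sign vectors in (14), together with pairs of opposite vectors. They span $\mathbb R^d$ and sum to zero, so we can make all $\nu_i'$ nonnegative. Clear denominators and use row $A_i$ exactly $\nu_i$ times, with responses adding up to $\nu_i'$. This is a Poisson data set whose loss is a positive multiple of $L$, up to a constant.

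*Step 2: the penalty.* Regard $\phi_1(t)$, $\phi_2(u)$ and $\chi(y)$ as functions $\pi_1(\xi_1)$, $\pi_2(\xi_2)$ and $\pi_3(\xi_3)$. We prescribe $p'=q_0$ on $[0,1]$ and

$$p_k(\xi_k)=\text{constant}+q_k\xi_k-\ell(\alpha_k)+\pi_k(\xi_k)\quad\text{on }I_k,\qquad k=1,2,3. \tag{16}$$

For small $\epsilon$ we have $|\pi_k''|<1\le\ell''$, so each piece is concave. Choose the integers $q_3,q_2,q_1,q_0$ successively, so large that $p'$ is positive on all four intervals and drops strictly across each gap.

Extend $p''$ to a smooth nonpositive function of bounded support, with the required integrals over the gaps and with $p'>0$ throughout. Setting $p(0)=0$ gives the required penalty.

*Step 3: reduction to $\Psi$.* After subtracting a constant from $L$, we have $F=\Psi(t,u,y)+E(\boldsymbol\xi,\boldsymbol\zeta)$ over $\mathcal B$, where

$$E=\sum_j\ell(\zeta_j)+\sum_{k\le3}\big[p_k(\|\mathbf x_k\|)-p_k(\xi_k)\big]+\sum_{k>3}p_k(\|\mathbf x_k\|).$$

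Put $\boldsymbol\zeta^*(\boldsymbol\xi)=\mathbf 0$; this notation allows for version (b). For small $\epsilon'$, the following property holds on $\mathcal N=\{\mathbf x:(t,u,y)\in\mathcal B,\ \|\boldsymbol\zeta-\boldsymbol\zeta^*(\boldsymbol\xi)\|\le\epsilon'\}$.

> (E) The function $E$ is a smooth function plus a convex function of $\boldsymbol\zeta$. It is uniformly strongly convex in $\boldsymbol\zeta$, with minimum value zero at $\boldsymbol\zeta^*(\boldsymbol\xi)$, and $\boldsymbol\zeta^*$ is continuous.

It follows that $\|\boldsymbol\zeta-\boldsymbol\zeta^*\|\le C\omega(\mathbf x)$ and $0\le E\le C\omega(\mathbf x)^2$. The gradient $\nabla_{\boldsymbol\xi}E$ vanishes on the graph of $\boldsymbol\zeta^*$, where $E$ is minimal, so also $\|\nabla\Psi\|\le C\omega(\mathbf x)$.

Consequently, a descent sequence for $F$ in $\mathcal N$ with constants $4$ and $\rho\ge1$ projects to a descent sequence for $\Psi$. The numbers $V_\tau$, $\delta_\tau$ and $\rho$ are unchanged, and the new constant $K$ is independent of $\rho$. Let $n_0$ be given by Lemma 8 for this $K$.

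*Step 4: the iterates.* On $\mathcal N$ we have $F\ge0$, with equality exactly on the arc $\mathcal Z=\{\mathbf x:(t,u,y)\in Z,\ \boldsymbol\zeta=\boldsymbol\zeta^*(\boldsymbol\xi)\}$. Choose $r_0\in(0,1)$ such that the closed $2r_0$-neighborhood of $\mathcal Z$ lies in $\mathcal N$. Let $F_0>0$ be the minimum of $F$ where $r_0\le\operatorname{dist}(\mathbf x,\mathcal Z)\le2r_0$. For a large fixed $n\ge n_0$ with $30e_n<F_0$, set

$$\mathcal O=\{\mathbf x:\operatorname{dist}(\mathbf x,\mathcal Z)<r_0,\ t>5h_n,\ F(\mathbf x)<30e_n\}.$$

This open set is nonempty because $\Psi(6h_n,6h_n,1)=28e_n$.

In class (I), temporarily replace $\exp$ beyond a large argument by its second-order Taylor polynomial there. The loss remains convex, $C^2$ and bounded below. It is unchanged on a neighborhood of $\mathcal N$, and its gradient is now globally Lipschitz.

For large $\rho$, Lemma 1 applies with $K=4$. It gives

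$$F(\mathbf x^\tau)\le V_\tau<30e_n,\qquad\delta_\tau^2\le4(F_0-\inf F)/\rho.$$

Choose $\rho_0$ so large that this forces $\delta_\tau<r_0$ and $t^1\ge4h_n$. The iterates can then neither enter nor jump across the region defining $F_0$. Thus $\mathbf x^\tau$ stays within $r_0$ of $\mathcal Z$, and $\mathbf z^\tau$ stays in $\mathcal N$. In particular, the run satisfies the optimality conditions of (2) for the original loss, so the modification has no effect.

Lemma 8 now gives $\liminf y^\tau\le5/4$ and $\limsup y^\tau\ge7/4$. By Lemma 7 and Step 3, all cluster points lie in $\mathcal Z$, and so are local minimizers. At these points $\nabla_kL=\mathbf 0$ for $k>3$. This proves (a).

*Step 5: changing the selected groups.* Put $\gamma=\alpha_3-f^{-1}(1/3)$. On $\mathcal B$, it has the sign of $y-4/3$, and $|\gamma|<1/2$. In (15), replace $\ell(\xi_4)+\ell(\xi_5)$ by

$$\ell(\lambda_4\xi_4-\gamma)+\ell(\lambda_5\xi_5+\gamma)-q_0(\lambda_4\xi_4+\lambda_5\xi_5).$$

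In (16), subtract $\ell(\gamma)$ from the piece on $I_3$, which preserves concavity. Steps 1 and 2 remain valid. In class (I), the weights are still rational because $f^{-1}(1/3)=\log2$.

The part of $E$ involving $\mathbf x_4$ is now

$$\ell(\lambda_4\xi_4-\gamma)+q_0\lambda_4(\|\mathbf x_4\|-\xi_4),$$

plus the terms $\ell(\zeta_j)$ for the other coordinates of that group. This function is strongly convex in $\mathbf x_4$. For $\gamma\ge0$ its minimum is zero, attained at $(\gamma/\lambda_4,0,\dots,0)$. For $\gamma<0$ we have $|\ell'(-\gamma)-q_0|<q_0$. The minimum is then $\ell(\gamma)$, attained at $\mathbf 0$, and group $4$ is inactive.

Group $5$ behaves in the same way with $-\gamma$ in place of $\gamma$. The two minimum values add up to $\ell(\gamma)$, which is exactly the term subtracted. Hence (E) holds with the new minimizer $\boldsymbol\zeta^*$, and Steps 3 and 4 apply.

At a cluster point with $y\ge7/4$, groups $1,2,3,4$ are nonzero and all others are inactive. At one with $y\le5/4$, the same holds for groups $1,2,3,5$. Late iterates near these points have exactly these supports. □

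Consistency of the initial multiplier is not essential. For fixed $\rho\ge\rho_0$, the map $(\mathbf z^0,\mathbf v^0)\mapsto\mathbf z^1$ is continuous. It is also onto, since $\mathbf z^0=\mathbf v^0=\mathbf z+\nabla L(\mathbf z)/\rho$ gives $\mathbf x^1=\mathbf 0$ and $\mathbf z^1=\mathbf z$. The preimage of $\mathcal O$ is thus a nonempty open set of initial pairs from which ADMM does not converge.

**Corollary 10.** *Fix a partition into $m$ groups. The following statements are equivalent.*

*(i) For every loss in class (II), every $C^\infty$ penalty satisfying (H1), every $\lambda>0$ and every $\rho$ satisfying (3), ADMM converges from every initial point.*

*(ii) $m\le2$.*

*Proof.* These objectives are coercive, so all runs are bounded by Lemma 1. Apply Corollary 6 and Theorem 9. □

## 5 Conclusion

For strongly convex analytic losses with Lipschitz gradient and smooth concave penalties, the subsequence convergence theorem of [9] can be strengthened to global convergence exactly when there are at most two groups. The same threshold holds for bounded runs of full-rank Poisson regression satisfying (3). From five groups on, even the selected model need not settle.

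The penalties in our examples are specially constructed. For SCAD and MCP with an analytic loss, the KL inequality holds, and Lemma 2(a) gives convergence of bounded runs satisfying (3) for any number of groups. We have not determined the threshold when the loss is restricted to least squares or to logistic regression, nor whether (H4) can be removed from Corollary 6 for two groups.
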